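# A short existence proof for Riemannian variational inequalities on compact locally convex sets with a weak pole

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Li, Liou and Yao proved that the variational inequality for a continuous vector field on a compact locally convex subset of a complete finite-dimensional Riemannian manifold is solvable if the subset has a weak pole in its relative interior. We give a short proof based on Brouwer's theorem and the behaviour of the squared distance near the diagonal. The weak pole need not be an interior point. The method also applies to continuous coercive fields on closed locally convex sets with a weak pole, without assumptions on curvature or on compact convex covers.

*MSC:* 49J40, 47H10, 53C22

*Keywords:* Variational inequalities; Riemannian manifold; Locally convex set; Weak pole

## 1. Introduction

The basic existence result for finite-dimensional variational inequalities is the theorem of Hartman and Stampacchia [1] on continuous fields over compact convex sets. Its familiar proof moves each point against the field, projects it back onto the set, and applies Brouwer's theorem (cf. [2, Chapter I]).

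Németh [3] carried this result over to Hadamard manifolds and asked for an extension to Riemannian manifolds. The answer of Li, Li, Liou and Yao [4, Theorem 4.2] is that a solution exists for every continuous field on a compact locally convex set $A$ with a weak pole in its relative interior. Their proof takes the projection from a theorem of Walter [5]. Most of the remaining work goes into showing that $A$ is homeomorphic to a ball. This requires the Cheeger–Gromoll structure theorem for convex sets [6], a comparison of the interior of $A$ with that of its lift to a tangent space, and the continuity of a radial function. The set-valued extensions in [7,8] retain the interior weak pole and, for unbounded sets, assume that bounded parts of $A$ lie in compact convex sets.

General topological theories offer another route. By Walter's theorem $A$ is a neighborhood retract, and a compact contractible absolute neighborhood retract has the fixed point property (cf. [9]). Related approaches use Begle's theorem on Hadamard manifolds [10], a Lefschetz theorem on uniquely geodesic spaces [11], and degree theory on $L$-retracts [12].

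The present paper proves the theorem of [4] without the structure theorem, the homeomorphism with a ball, or any of these theories. The point is that the projected map is defined on a *neighborhood* of $A$. We lift it to the tangent space at the weak pole and cut it off away from $A$. Since the lift of $A$ is star-shaped, every Brouwer fixed point of the resulting map lies over $A$, where the cutoff equals one. This step uses no convexity. Local convexity serves only to make nearest points unique, which we check directly.

The projected map is that of [2–4], and Proposition 3.1(i) below is an elementary part of Walter's theorem. The cutoff is a classical device, familiar from the Leray–Schauder alternative (cf. [13]) and from the theory of retracts. Our contribution is to use it in place of the geometric analysis of $A$.

The proof ends with Theorem 4.2. The rest of Section 4 applies the method to closed sets that may be unbounded, under a boundary or coerciveness condition on the field. Only single-valued fields are considered.

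## 2. Preliminaries

We refer to [14] for the standard facts of Riemannian geometry. Throughout, $M$ is a complete connected finite-dimensional Riemannian manifold with distance $d$. Connectedness is no restriction, since a set with a weak pole lies in one component. By the Hopf–Rinow theorem, closed bounded subsets of $M$ are compact and $\exp$ is defined on all of $TM$.

The open and closed metric balls are written $\mathbf B(p,r)$ and $\overline{\mathbf B}(p,r)$. Geodesics are parametrized on $[0,1]$, and $\Gamma^A_{x,y}$ is the set of all geodesics from $x$ to $y$, minimal or not, that lie in $A$.

**Definition 2.1.** A nonempty set $A\subseteq M$ is

(a) *weakly convex* if any two of its points are joined by some minimal geodesic of $M$ lying in $A$;

(b) *strongly convex* if any two of its points are joined by exactly one minimal geodesic of $M$, and this geodesic lies in $A$;

(c) *locally convex* if each $a\in A$ is the center of an open ball whose intersection with $A$ is strongly convex.

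Put $f_p:=\frac12d^2(p,\cdot)$. We need the following textbook properties of this function.

**Lemma 2.1.** *Let $D\subseteq M$ be compact. There is $\rho>0$ such that, for each $p\in D$:*

(i) *$f_p$ is smooth on $\mathbf B(p,\rho)$ and has positive definite Hessian there;*

(ii) *$\operatorname{grad}f_p(x)=v$ whenever $p=\exp_x(-v)$ and $\|v\|<\rho$.*

**Proof.** The map $(p,w)\mapsto(p,\exp_pw)$ is a diffeomorphism near the zero section, and there $f_p(\exp_pw)=\frac12\|w\|^2$ (cf. [14, Chapter 3]). Hence $f_p(x)$ is smooth in $(p,x)$ near the diagonal, and the Hessian of $f_p$ at $p$ is the metric. Continuity and compactness give (i), with $\rho$ below the injectivity radius on $D$. Assertion (ii) is the Gauss lemma for the geodesic $t\mapsto\exp_x((t-1)v)$, which runs from $p$ to $x$ and arrives with velocity $v$. $\square$

The only fixed point theorem we use is Brouwer's: *a continuous map of a closed ball of a finite-dimensional Euclidean space into itself has a fixed point.*

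## 3. Variational inequality problems

Given a vector field $V$ on $A\subseteq M$, the problem is to find $\bar x\in A$ with

$$\langle V(\bar x),\dot\gamma(0)\rangle\ge0\quad\text{for all }y\in A\text{ and }\gamma\in\Gamma^A_{\bar x,y}.\tag{3.1}$$

Multiplying $V$ by a positive constant does not change the solutions.

For closed $A$, let $P_Ap$ be the nonempty set of points of $A$ nearest to $p$. The main theorem needs only items (i) and (ii) of the next proposition, with $C=A$.

**Proposition 3.1.** *Let $A\subseteq M$ be closed and locally convex, and let $C\subseteq A$ be nonempty and compact. There is $\delta>0$ such that:*

(i) *$P_A$ is single-valued and continuous on $U:=\{p\in M:d(p,C)<\delta\}$.*

*Moreover, for $x\in C$, $v\in T_xM$ with $\|v\|<\delta$, and $y:=P_A(\exp_x(-v))$:*

(ii) *if $y=x$, then $\langle v,\dot\gamma(0)\rangle\ge0$ for every geodesic $\gamma$ in $A$ starting at $x$;*

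(iii) *if $y\ne x$, then $\langle v,\dot\gamma(0)\rangle<0$ for the minimal geodesic $\gamma$ from $x$ to $y$.*

**Proof.** Take $\rho$ from Lemma 2.1 for $D=\{p:d(p,C)\le1\}$. The balls of Definition 2.1(c) cover the compact set $C$. So we can choose a positive $\delta\le\min\{1,\rho/2\}$ such that each $\mathbf B(c,2\delta)$, $c\in C$, lies in one of them.

Let $p\in U$ and let $a,b$ be distinct points of $A\cap\mathbf B(p,\delta)$. Both belong to $\mathbf B(c,2\delta)$ for some $c\in C$, so the minimal geodesic $\gamma$ from $a$ to $b$ is unique and lies in $A$. Each point of $\gamma$ is within $\delta$ of $a$ or $b$, hence in $\mathbf B(p,\rho)$. By Lemma 2.1(i),

$$f_p\circ\gamma\ \text{ is strictly convex.}\tag{3.2}$$

(i) If $a\ne b$ were both nearest to $p$, then by (3.2) the point $\gamma(\frac12)\in A$ would be nearer still. So $P_Ap$ is a single point. If $p_n\to p$ in $U$, the sequence $P_Ap_n$ is bounded and each of its cluster points is a nearest point to $p$. Hence $P_Ap_n\to P_Ap$.

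(ii) Put $p=\exp_x(-v)\in U$. Since $x$ minimizes $f_p$ on $A$, Lemma 2.1(ii) gives $\langle v,\dot\gamma(0)\rangle=(f_p\circ\gamma)'(0)\ge0$.

(iii) With the same $p$, both $x$ and $y$ lie in $A\cap\mathbf B(p,\delta)$. By (3.2), $\langle v,\dot\gamma(0)\rangle=(f_p\circ\gamma)'(0)<f_p(y)-f_p(x)\le0$. $\square$

## 4. Existence and uniqueness results

**Definition 4.1** ([4])**.** A point $o\in A$ is a *weak pole* of $A$ if every $x\in A$ is joined to $o$ by exactly one minimal geodesic of $M$, and this geodesic lies in $A$.

We denote this geodesic, directed from $o$ to $x$, by $\bar\gamma_{ox}$, and put $L(x):=\dot{\bar\gamma}_{ox}(0)$. Thus $\exp_oL(x)=x$. The next observation is essentially [4, Proposition 4.1].

**Proposition 4.1.** *Let $A$ be compact with a weak pole $o$. Then $L$ is continuous, $\tilde A:=L(A)$ is compact, and $t\tilde A\subseteq\tilde A$ for $0\le t\le1$.*

**Proof.** The set
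$$\tilde A=\{u\in T_oM:\ \exp_ou\in A,\ \|u\|=d(o,\exp_ou)\}$$
is closed and bounded. So the continuous bijection $\exp_o:\tilde A\to A$ has a continuous inverse, namely $L$. The last assertion holds because initial arcs of $\bar\gamma_{ox}$ are minimal and lie in $A$. $\square$

The following theorem is the key step. It assumes no convexity.

**Theorem 4.1.** *Let $A\subseteq M$ be compact with a weak pole $o$, let $\delta>0$, and let $U=\{p\in M:d(p,A)<\delta\}$. Then every continuous map $T:U\to A$ has a fixed point.*

**Proof.** Define $F:T_oM\to T_oM$ by

$$F(u)=\begin{cases}\Big(1-\dfrac{d(\exp_ou,A)}{\delta}\Big)\,L\big(T(\exp_ou)\big)&\text{if }\exp_ou\in U,\\[2mm]0&\text{otherwise.}\end{cases}$$

This map is continuous, because $L$ is continuous and bounded and the scalar factor tends to zero at the boundary of $\exp_o^{-1}(U)$. By Proposition 4.1, all its values lie in $\tilde A$. Brouwer's theorem, applied to a closed ball containing $\tilde A$, gives $u=F(u)\in\tilde A$.

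Then $x:=\exp_ou$ belongs to $A$, so the scalar factor is $1$ and $u=L(T(x))$. Applying $\exp_o$ gives $x=T(x)$. $\square$

We now obtain [4, Theorem 4.2], with no condition on the position of the weak pole.

**Theorem 4.2.** *Let $A\subseteq M$ be a compact locally convex set with a weak pole, and let $V$ be a continuous vector field on $A$. Then (3.1) has a solution.*

**Proof.** Take $\delta$ and $U$ from Proposition 3.1 with $C=A$, and rescale $V$ so that $\|V\|<\delta$ on $A$. Then

$$S(x):=P_A\big(\exp_x(-V(x))\big)\tag{4.1}$$

defines a continuous map $A\to A$. By Theorem 4.1, the map $S\circ P_A:U\to A$ has a fixed point $\bar x$. As $\bar x\in A$, we have $P_A\bar x=\bar x$, and so $S(\bar x)=\bar x$. By Proposition 3.1(ii), $\bar x$ solves (3.1). $\square$

**Remark 4.1.** The neighborhood in Theorem 4.1 matters: a compact star-shaped set can have a continuous self-map without fixed points (cf. the cones in [15]). For compact locally convex $A$ with a weak pole, every continuous self-map extends to a neighborhood by composition with $P_A$. So the fixed point theorem [4, Theorem 4.1] also follows.

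We turn to sets that may be unbounded. The truncations $A_R:=A\cap\overline{\mathbf B}(o,R)$ need not be locally convex, which is why convex covers are assumed in [4,7,8]. They do have $o$ as a weak pole, and Theorem 4.1 asks for nothing more.

**Theorem 4.3.** *Let $A\subseteq M$ be a closed locally convex set with a weak pole $o$, and let $V$ be a continuous vector field on $A$. Suppose that, for some $R>0$,*

$$\langle V(x),\dot{\bar\gamma}_{ox}(1)\rangle\ge0\quad\text{for all }x\in A\text{ with }d(o,x)=R.\tag{4.2}$$

*Then (3.1) has a solution in $A_R$.*

**Proof.** Proposition 4.1 applies to every $A_s$, $s>0$, so $L$ is continuous on $A$. Hence

$$\pi(y):=\exp_o\Big(\frac{R}{\max\{R,d(o,y)\}}\,L(y)\Big)$$

is a continuous retraction of $A$ onto $A_R$.

Take $\delta$ and $U$ from Proposition 3.1 with $C=A_R$. Rescale $V$ so that $\|V\|<\delta$ on $A_R$, and define $S:A_R\to A$ by (4.1). By Theorem 4.1, the map $\pi\circ S\circ\pi\circ P_A:U\to A_R$ has a fixed point $x\in A_R$. Thus $x=\pi(y)$, where $y:=S(x)$.

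Suppose that $y\ne x$. Then $d(o,x)=R<d(o,y)$, and $x$ lies on $\bar\gamma_{oy}$. The arc of $\bar\gamma_{oy}$ from $x$ to $y$ is minimal, and its initial velocity is a positive multiple of $\dot{\bar\gamma}_{ox}(1)$. Proposition 3.1(iii) now contradicts (4.2). Therefore $y=x$, and $x$ solves (3.1) by Proposition 3.1(ii). $\square$

**Definition 4.2.** Let $o$ be a weak pole of $A$. A vector field $V$ on $A$ is *coercive* if

$$\frac{\langle V(x),\dot{\bar\gamma}_{ox}(1)\rangle-\langle V(o),\dot{\bar\gamma}_{ox}(0)\rangle}{d(o,x)}\to+\infty\quad\text{as }d(o,x)\to\infty,\ x\in A.\tag{4.3}$$

**Corollary 4.1.** *If $A$ is closed and locally convex with a weak pole, and $V$ is continuous and coercive, then (3.1) has a solution.*

**Proof.** Since $|\langle V(o),\dot{\bar\gamma}_{ox}(0)\rangle|\le\|V(o)\|\,d(o,x)$, condition (4.2) holds for large $R$. $\square$

Condition (4.3) is the single-valued case of the coerciveness condition in [8, Remark 2.3]. In [4, (4.13)] the limit is printed as $-\infty$, and the following example shows that this sign must be corrected.

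**Example 4.1.** Let $M=\mathbb R$, $A=[-1,\infty)$, $o=0$ and $V(x)=-x-2$. The quotient in (4.3) equals $-|x|$, which tends to $-\infty$. But $V(x)(y-x)<0$ whenever $y>x\ge-1$, so (3.1) has no solution.

With the corrected sign, Corollary 4.1 contains [4, Theorem 4.4 and Corollary 4.2], without their covering and curvature assumptions. The curvature assumption can likewise be removed from [4, Corollary 4.3]. Recall that $V$ is *strongly monotone* if, for some $\alpha>0$,

$$\langle V(x),\dot\gamma(0)\rangle-\langle V(y),\dot\gamma(1)\rangle\le-\alpha d^2(x,y)\quad\text{for all }x,y\in A,\ \gamma\in\Gamma^A_{x,y}.\tag{4.4}$$

**Corollary 4.2.** *If $A$ is closed and weakly convex with a weak pole $o$, and $V$ is continuous and strongly monotone, then (3.1) has exactly one solution.*

**Proof.** Small balls of $M$ are strongly convex [14, Chapter 3, §4], so $A$ is locally convex. Applying (4.4) to $\bar\gamma_{ox}$ shows that $V$ is coercive, so a solution exists.

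For uniqueness we argue as in [4, Theorem 4.5]. If $x$ and $y$ are solutions, choose $\gamma\in\Gamma^A_{x,y}$. By (3.1) for $\gamma$ and for its reverse, the left side of (4.4) is nonnegative. Hence $x=y$. $\square$

## References

[1] P. Hartman, G. Stampacchia, On some non-linear elliptic differential-functional equations, Acta Math. 115 (1966) 271–310.

[2] D. Kinderlehrer, G. Stampacchia, An Introduction to Variational Inequalities and Their Applications, Academic Press, New York, 1980.

[3] S.Z. Németh, Variational inequalities on Hadamard manifolds, Nonlinear Anal. 52 (2003) 1491–1498.

[4] S.-L. Li, C. Li, Y.-C. Liou, J.-C. Yao, Existence of solutions for variational inequalities on Riemannian manifolds, Nonlinear Anal. 71 (2009) 5695–5706.

[5] R. Walter, On the metric projection onto convex sets in Riemannian spaces, Arch. Math. 25 (1974) 91–98.

[6] J. Cheeger, D. Gromoll, On the structure of complete manifolds of nonnegative curvature, Ann. of Math. 96 (1972) 413–443.

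[7] C. Li, J.-C. Yao, Variational inequalities for set-valued vector fields on Riemannian manifolds: convexity of the solution set and the proximal point algorithm, SIAM J. Control Optim. 50 (2012) 2486–2514.

[8] C. Li, X. Wang, G. López, J.-C. Yao, Equilibrium problems on Riemannian manifolds with applications, arXiv:1801.02752.

[9] K. Borsuk, Theory of Retracts, PWN, Warsaw, 1967.

[10] A. Kristály, Nash-type equilibria on Riemannian manifolds: a variational approach, J. Math. Pures Appl. 101 (2014) 660–688.

[11] G. López-Acedo, A. Nicolae, B. Piątek, "Lion-Man" and the fixed point property, arXiv:1712.04005.

[12] S. Hosseini, M.R. Pouryayevali, Equilibria on $L$-retracts in Riemannian manifolds, Topol. Methods Nonlinear Anal. 47 (2016) 579–592.

[13] A. Granas, J. Dugundji, Fixed Point Theory, Springer, New York, 2003.

[14] M.P. do Carmo, Riemannian Geometry, Birkhäuser, Boston, 1992.

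[15] R.J. Knill, Cones, products and fixed points, Fund. Math. 60 (1967) 35–46.
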